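# The Probe Complexity of Attribute Recommendation under General Metric Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute recommendation ranks the columns of a table by how much their distributions differ under ad hoc predicates. Existing solutions scan a random shuffle and treat one metric function at a time. For total variation, such a scan needs almost as many records as the attribute has values. The table, however, is known long before the predicates.

We study how many records must be tested against black-box predicates when the table may be preprocessed, for whole classes of $\ell_1$-Lipschitz metric functions. Consider two predicates of selectivity at least $\eta$, additive error $\epsilon$, and an attribute with $s\ge\epsilon^{-4}$ values, where $\epsilon$ and $\eta$ are small. The worst-case cost is $\Theta(s/(\eta\epsilon^2))$ for arbitrary metrics and $\Theta(\log s/(\eta\epsilon^4))$ for label-invariant metrics. For convex label-invariant metrics it is
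$$\Theta\Big(\sqrt{\min\{\log s,1/\epsilon\}}\,\big/\,(\eta\epsilon^{5/2})\Big).$$
A single run of cost $O(\log^2(1/\epsilon)/(\eta\epsilon^2))$ serves all permutation-invariant norms and all metrics that obey data processing, for any support size. We also find the exponents for every fixed number of predicates. The upper bounds need only an inverted index, or a stored sample that is larger by a logarithmic factor. The lower bounds allow arbitrary preprocessing and adaptivity.

## 1 INTRODUCTION

An analyst who compares morning sales with evening sales wants to see the few attributes on which the two groups differ most. SeeDB [21] and TopKAttr [22] find these attributes by sampling, under a metric function that scores the difference between two distributions. AFFAIR [3] supports four metrics, and its user study finds that none of them is always best. It therefore argues for a general framework and leaves further metrics to future work. This raises a basic question: *which metric functions can be supported cheaply, and what is the least amount of data that must be accessed?*

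Uniform sampling gives a discouraging answer. Even total variation, called the Earth Mover distance in this literature, needs $\Omega(s/\log s)$ samples on an attribute with $s$ values [19]. But the random shuffle assumed in [3, 22] is already a preprocessing step, and the system could prepare the table differently. We allow any preprocessing that does not know the predicates, and we count the records on which the predicates are evaluated.

**Main contributions.** We show that the cost is governed by three properties of the metric: invariance under renaming values, convexity, and monotonicity under data processing. For a fixed number $g\ge2$ of predicates, the worst-case cost per attribute is $K/(\eta\epsilon^2)$, with $K$ given in Tab. 1.

**Table 1: The factor $K$, for $\ell_1$-Lipschitz metrics, small $\epsilon,\eta$, and $s\ge\epsilon^{-2g}$.**

| Metric functions | $g=2$ | Any fixed $g$ |
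|---|---|---|
| All | $s$ | $s$ |
| Label-invariant | $\epsilon^{-2}\log s$ | $\epsilon^{-g}\log s$ |
| Convex and label-invariant | $\epsilon^{-1/2}\sqrt{\min\{\log s,1/\epsilon\}}$ | $\epsilon^{-(g-1)/2}\sqrt{\min\{\log s,1/\epsilon\}}$ |
| Monotone | $1$ | $\epsilon^{-(g-2)/2}$ |
| Permutation-invariant norms | $1$ | n/a |

The bounds match up to constants, with two exceptions. For $g=2$, the upper bound in the last two rows has an extra factor $\log^2(1/\epsilon)$. For $g\ge3$ and $\log s>1/\epsilon$, the upper bound in the third row has an extra factor $\log(1/\epsilon)$.

Label invariance thus reduces the dependence on $s$ exponentially, and adding convexity gives a bound independent of $s$. The algorithm needs to know only the class. It outputs surrogate distributions on which all metrics of the class are accurate simultaneously. Each lower bound holds for a single metric known in advance.

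The third row is the most delicate. For $g=2$, multilevel sampling with the classical entropy bound for convex functions gives the exponent $3$. We reach $5/2$ through a sharper entropy bound for the *increments* of convex functions, valid at many scales at once (Lem. 3).

For top-$k$ queries over $d$ attributes under the Earth Mover distance, we obtain cost $\tilde O(d/(\eta\epsilon^2))$, independent of $s$ and of the table size. We also prove a worst-case lower bound of $\Omega(d/(\eta\epsilon^2))$ for this task.

## 2 PRELIMINARIES

### 2.1 Problem Statement

A table $\mathcal T$ has $n$ records and $d$ attributes, each with values in $[s]$. A query supplies predicates $P_1,\dots,P_g$. Their selectivities $\eta_j$ are unknown, but are at least a known $\eta$. A **probe** fetches one record and evaluates all predicates on it. The predicates are black boxes, such as user-defined functions. Preprocessing is free but does not see them.

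For a fixed attribute, let $\mathbf p_j$ be its distribution among the records satisfying $P_j$. Its **profile** is $x=(x_1,\dots,x_s)$, where $x_i=(p_{1i},\dots,p_{gi})\in\mathbb R_+^g$. We write $|\cdot|$ for the $\ell_1$ norm of a point and $\|x\|_1=\sum_i|x_i|$. Lipschitz constants refer to these norms. Constants hidden in $O$, $\Omega$, $\lesssim$ and $\asymp$ depend only on $g$.

**Definition 1 (Metric Functions).** A metric function is a 1-Lipschitz real function $D$ on profiles. It is

- *label-invariant* if permuting the $s$ values does not change it;
- *convex* if it is a convex function of $x$;
- *monotone* if $D(\Pi\mathbf p_1,\dots,\Pi\mathbf p_g)\le D(\mathbf p_1,\dots,\mathbf p_g)$ for every column-stochastic $s\times s$ matrix $\Pi$;
- a *norm metric* if $g=2$ and $D=\|\mathbf p_1-\mathbf p_2\|$ for a permutation-invariant norm $\|\cdot\|\le\|\cdot\|_1$.

No triangle inequality is required. The Earth Mover distance $D_{EM}=\frac12\|\mathbf p_1-\mathbf p_2\|_1$, all $\ell_r$ distances, and the sum of the $m$ largest absolute deviations are norm metrics. After scaling, triangular discrimination and the best accuracy of guessing the predicate from the value are monotone metrics. Non-Lipschitz scores, such as the Kullback–Leibler divergence, are outside our scope.

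**Definition 2 (Approximate Top-$k$ Query [3]).** Let $\alpha_i^*$ be the attribute with the $i$-th largest score. Return distinct attributes $\alpha'_1,\dots,\alpha'_k$ and estimates $\hat D(\alpha_i')$. With probability at least $1-p_f$, every $\hat D(\alpha'_i)$ must be within $\epsilon$ of both $D(\alpha'_i)$ and $D(\alpha_i^*)$.

### 2.2 Existing Solutions

TopKAttr and AFFAIR evaluate $D$ on the empirical distributions of a uniform sample. AFFAIR bounds the error on each value and then aggregates these bounds. The proof of its running time, which is logarithmic in $s$, aggregates by a maximum, as is appropriate for the KS-test and the Chebyshev distance.

The Earth Mover distance aggregates by a sum, and no such running time is possible for it. Estimating it from independent samples within a small constant requires $\Omega(s/\log s)$ samples, whatever the estimator [19]. The obstacle is that a small uniform sample seldom sees the same value twice. Our framework revisits values on purpose.

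## 3 APPROXIMATION OF METRIC FUNCTIONS

We reduce each class of metrics to a family of sums over values, and then estimate all these sums together. Assume $\epsilon=2^{-L}$ with $L\ge1$. Proofs are deferred to Sec. 5.

### 3.1 From Metrics to Sums

For $\varphi:\mathbb R_+^g\to\mathbb R$, let $S_\varphi(x)=\sum_i\varphi(x_i)$. We use four families:

- $\mathcal L$: the 1-Lipschitz functions with $\varphi(0)=0$;
- $\mathcal C$: the convex functions in $\mathcal L$;
- $\mathcal M$: the maxima of finitely many linear forms with coefficients in $[-1,1]$;
- $\mathcal H$, for $g=2$: the hinges $(a\cdot z-\theta)_+-(-\theta)_+$ with $a\in[-1,1]^2$ and $\theta\in\mathbb R$.

**Lemma 1.** *Let $x,\tilde x$ be profiles and $\zeta=\sup_{\varphi\in\mathcal F}|S_\varphi(x)-S_\varphi(\tilde x)|$. Then $|D(x)-D(\tilde x)|\le4\zeta$ in each of these cases: (a) $\mathcal F=\mathcal L$ and $D$ is label-invariant; (b) $\mathcal F=\mathcal C$ and $D$ is convex and label-invariant; (c) $\mathcal F=\mathcal M$ and $D$ is monotone; (d) $\mathcal F=\mathcal H$ and $D$ is monotone or a norm metric.*

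### 3.2 Seeds and Steps

The inverted index stores the list of records with each value $i$. Let $w_i$ be the length of this list divided by $n$.

We first use $O(1/(\eta\epsilon^2))$ uniform probes to compute estimates $\hat\eta_j$. By Chernoff's bound, $|\eta_j/\hat\eta_j-1|\le\epsilon$ for all $j$ with probability $0.99$. We condition on this event. Define $y_i\in\mathbb R^g_+$ by $y_{ij}=p_{ji}\eta_j/\hat\eta_j$, so that $\|y-x\|_1\le g\epsilon$.

When probing a record, choose $j\in[g]$ uniformly. If the record satisfies $P_j$, give it *mark* $j$ with probability $\eta/(2\hat\eta_j)$. A uniform record then has value $i$ and mark $j$ with probability $\kappa y_{ij}$, where $\kappa=\eta/(2g)$.

A **seed** probes uniform records until one is marked, and returns its value $I$. A **step** probes uniform records from the list of $I$, with replacement, until one is marked. Suppose the first $t$ steps take $G_1,\dots,G_t$ probes and produce mark $j$ exactly $T_j$ times. Set
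$$\hat y_t=\frac{w_I}{\kappa}\cdot\frac{(T_1,\dots,T_g)}{G_1+\dots+G_t}.$$

For nonzero points, define
$$\varphi^\circ(z)=\frac{\varphi(z)}{|z|},\qquad \rho(z,z')=\Big|\frac z{|z|}-\frac{z'}{|z'|}\Big|+\frac{\big||z|-|z'|\big|}{\max(|z|,|z'|)}.$$
The last term equals $1-\exp(-|\ln(|z|/|z'|)|)$, so $\rho$ satisfies the triangle inequality. Also $\rho\le3$. If $|z|\ge|z'|$, then $|z-z'|\le|z|\rho(z,z')$ and
$$\varphi^\circ(z)-\varphi^\circ(z')=\frac{\varphi(z)-\varphi(z')}{|z|}-\varphi^\circ(z')\frac{|z|-|z'|}{|z|}.\tag{1}$$
Hence $|\varphi^\circ(z)-\varphi^\circ(z')|\le2\rho(z,z')$ for $\varphi\in\mathcal L$. This remains true under the conventions $\varphi^\circ(0)=0$ and $\rho(z,0)=1$.

**Lemma 2.** *(i) $\mathbb P(I=i)=|y_i|/\|y\|_1$, and a seed with $t\ge1$ steps costs $O(t/\eta)$ probes in expectation. (ii) $\mathbb E\rho(\hat y_t,y_I)^2\lesssim1/t$. (iii) For $R\ge1$, $\mathbb P(|\hat y_t|\notin[1/(sR),R])\lesssim1/R$.*

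### 3.3 Estimating All Sums Together

Algo. 1 examines many seeds briefly and a few seeds at length. Let $\Lambda=\log(s/\epsilon)$. Let $\lambda=1$ if $g=2$ and $\lambda=\log(1/\epsilon)$ otherwise. Define
$$K^+=\begin{cases}\epsilon^{-g}\Lambda&\text{for }\mathcal L,\\ \min\{\epsilon^{-(g-1)/2}\sqrt\Lambda,\ \epsilon^{-g/2}\lambda\}&\text{for }\mathcal C,\\ \epsilon^{-(g-2)/2}&\text{for }\mathcal M\text{ with }g\ge3,\\ \log^2(1/\epsilon)&\text{for }\mathcal H.\end{cases}$$
Level $\ell$ uses $N_\ell=\lceil K^+2^{7(L-\ell)/4}\rceil$ seeds, except that $N_\ell=(L+1)4^{L-\ell}$ for $\mathcal H$.

> **Algorithm 1: Surrogate Profile**
>
> **Input:** an attribute, the predicates, $\epsilon$, $\eta$, and a family $\mathcal F$
> **Output:** a profile $\tilde x$
>
> 1. Estimate the selectivities.
> 2. For $\ell=0,\dots,L$, draw $N_\ell$ independent seeds with $4^\ell$ steps each. For each seed, record $(z,z')=(\hat y_{4^\ell},\hat y_{4^{\ell-1}})$, with $z'=0$ when $\ell=0$.
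> 3. Let $\hat S_\varphi=g\sum_\ell N_\ell^{-1}\sum_{(z,z')\text{ at level }\ell}\big(\varphi^\circ(z)-\varphi^\circ(z')\big)$.
> 4. Return a profile $\tilde x$ minimizing $\sup_{\varphi\in\mathcal F}|S_\varphi(\tilde x)-\hat S_\varphi|$.

Line 4 makes no probes, and we do not claim that it is computationally efficient. It is unnecessary for $D_{EM}$, which is itself a hinge sum. In that case the running time is linear in the number of probes.

At deep levels $z$ and $z'$ are close, so only short increments of $\varphi$ matter. The next lemma counts them. Put
$$H(\delta,M)=\min\big\{\sqrt{M/\delta},\ \delta^{-1}\log(2+M\delta)\big\}.$$

**Lemma 3.** *Let $g\ge2$, $\gamma\in\{1,\frac12,\frac14,\dots\}$, $0<\delta\le1$, and $0<R_1<\dots<R_M$. The convex 1-Lipschitz functions on $\mathbb R_+^g$ can be partitioned into*
$$\exp\big(O(\gamma^{-1}\delta^{-(g-2)/2}H(\delta,M))\big)$$
*parts with the following property. If $f$ is the difference of two functions in one part, then for all $m$ and all $z,z'\in[0,R_m]^g$,*
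$$|f(z)-f(z')|\lesssim\gamma|z-z'|+\delta R_m.$$

At a single scale, this replaces Bronshtein's entropy $\delta^{-g/2}$ [6] by $\gamma^{-1}\delta^{-(g-1)/2}$.

**Lemma 4.** *For each of the four cases in the definition of $K^+$, Algo. 1 makes $O(K^+/(\eta\epsilon^2))$ probes in expectation, and $\mathbb E\sup_{\varphi\in\mathcal F}|\hat S_\varphi-S_\varphi(x)|\lesssim\epsilon$.*

### 3.4 Optimality

The lower bounds hide one bit at each of $K$ sites in $\mathbb R_+^g$. Reading one bit costs about $1/(\eta\epsilon^2)$ probes. Let $e_g$ be the last unit vector.

**Lemma 5.** *Let $\epsilon,\eta$ be small and $K$ large. For $m\in[K]$, let $r_m\in[1,R]$, let $z_m^1$ have all coordinates in $[r_m,O(r_m)]$, and put $z_m^0=z_m^1+\frac14\epsilon r_me_g$. Assume $1+\sum_m\lceil R/r_m\rceil\le s$. Suppose there are $O(1)$-Lipschitz functions $f_m$ such that*

- *$f_m(z_m^1)=\epsilon r_m/4$, and $f_m\le0$ at the other $2K-1$ points;*
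- *$f_m\le0$ on the cone where the last coordinate is at least a constant $C_0$ times the sum of the others.*

*Then there are a table and a label-invariant metric $D$ for which estimating $D$ within $c\epsilon$, with probability $2/3$, takes $\Omega(K/(\eta\epsilon^2))$ probes. Here $c>0$ is a constant. The metric is nonnegative and vanishes when $\mathbf p_1=\dots=\mathbf p_g$. It is convex if all $f_m$ are affine, and monotone if they are linear.*

For convex metrics with $g=2$, the sites lie on a convex curve that turns slowly across many scales. This is the source of the factor $\sqrt{\log s/\epsilon}$.

For the class of all metrics put $K^+=s$. For the other classes take $K^+$ from the family given by Lem. 1, using $\mathcal H$ for monotone metrics when $g=2$. Write $Q(\epsilon)=K^+/(\eta\epsilon^2)$.

**Theorem 1.** *Fix $g\ge2$ and a class in Tab. 1.*

*(a) For every table and every $s$, $O(Q(\epsilon))$ probes through the inverted index produce a profile $\tilde x$ such that, with probability at least $2/3$, $|D(\tilde x)-D(x)|\le\epsilon$ for all $D$ in the class.*

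*(b) The same guarantee is obtained by scanning a stored sample of $O(Q(\epsilon)\log Q(\epsilon))$ records, drawn in advance and independently of the predicates.*

*(c) Let $\epsilon,\eta$ be below a constant depending on $g$, and let $s\ge\epsilon^{-2g}$. There are a table and a metric $D$ in the class such that estimating $D$ within $\epsilon$, with probability $2/3$, takes $\Omega(K/(\eta\epsilon^2))$ probes in the worst case over predicates, with $K$ as in Tab. 1. This holds under arbitrary preprocessing and adaptivity.*

## 4 APPROXIMATE TOP-$k$ QUERY PROCESSING

We combine the estimator with the successive pruning used in [3, 22].

> **Algorithm 2: Approximate Top-$k$ Attributes**
>
> 1. Start with all attributes as candidates.
> 2. For $r=1,\dots,L$, estimate every candidate within $2^{-r}$ by the median of $O(\log(2dL/p_f))$ runs of Thm. 1(a). Discard each candidate whose estimate is more than $2^{1-r}$ below the $k$-th largest estimate.
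> 3. Return the $k$ candidates with the largest final estimates, in order.

Let $\epsilon_\alpha=\min\{\frac12,\max\{\epsilon,D(\alpha_k^*)-D(\alpha)\}\}$.

**Theorem 2.** *For every metric in a class of Tab. 1, Algo. 2 answers the approximate top-$k$ query with $O\big(\log(2dL/p_f)\sum_\alpha Q(\epsilon_\alpha)\big)$ probes.*

One probe is informative about every attribute, so one might hope to share probes and avoid the factor $d$. This is impossible in general.

**Theorem 3.** *Let $g=2$, $d\ge2$, and let $\epsilon,\eta$ be small. There is a table with $s=\lceil(d/(\eta\epsilon))^6\rceil$ on which the approximate top-1 query under $D_{EM}$, with $p_f=1/3$, takes $\Omega(d/(\eta\epsilon^2))$ probes in the worst case over predicates, under arbitrary preprocessing.*

## 5 THEORETICAL ANALYSIS

**Proof of Lem. 1.** By symmetry, it suffices to bound $D(x)-D(\tilde x)$. Adding a constant to $\varphi$ does not change $S_\varphi(x)-S_\varphi(\tilde x)$, and neither does adding a linear form.

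(a) By Kantorovich–Rubinstein duality and Birkhoff's theorem, $\zeta=\min_\pi\sum_i|x_i-\tilde x_{\pi(i)}|$, where $\pi$ ranges over permutations. The claim follows.

(b) On the convex hull of the permutations of $\tilde x$, we have $D\le D(\tilde x)$. By norm duality, the distance from $x$ to this hull equals
$$\sum_ia_i\cdot x_i-\max_\pi\sum_ia_i\cdot\tilde x_{\pi(i)}$$
for some $a_i\in[-1,1]^g$. Duality for the assignment problem gives numbers $u_i,v_l$ with $u_i+v_l\ge a_i\cdot\tilde x_l$ whose total is the maximum above. Let $\varphi(z)=\max_i(a_i\cdot z-u_i)$. Then $\varphi(x_i)\ge a_i\cdot x_i-u_i$ and $\varphi(\tilde x_l)\le v_l$. So the distance is at most $S_\varphi(x)-S_\varphi(\tilde x)\le\zeta$.

(c) The images of $\tilde x$ under stochastic matrices form a convex set on which $D\le D(\tilde x)$. The distance from $x$ to this set is $\sum_ia_i\cdot x_i-\sum_l\max_ia_i\cdot\tilde x_l$ for some $a_i\in[-1,1]^g$. Taking $\varphi(z)=\max_ia_i\cdot z$ shows that it is at most $\zeta$.

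(d) For $\varphi\in\mathcal M$, the convex function $u\mapsto\varphi(u,1-u)$ has slopes in $[-2,2]$. So $\varphi(p,q)$ is a linear form plus a nonnegative combination of hinges $((1-u)p-uq)_+$ of total weight at most 4. Now apply (c).

For a norm metric, apply the argument of (b) to the scalars $p_{1i}-p_{2i}$. The resulting function is convex, piecewise linear and 1-Lipschitz. It is therefore affine plus hinges of total weight at most 2. Thus $\mathbf p_1-\mathbf p_2$ is within $2\zeta$ of the convex hull of the permutations of $\tilde{\mathbf p}_1-\tilde{\mathbf p}_2$. □

**Proof of Lem. 2.** Let $Y=\|y\|_1\in[1,2g]$. The law of $I$ is immediate, and a seed takes $1/(\kappa Y)$ probes in expectation. Given $I=i$, the $G_l$ are independent geometric variables with success probability $\theta_i=\kappa|y_i|/w_i$. The marks are independent of them and have law $y_i/|y_i|$. One step therefore costs
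$$\sum_{i:y_i\ne0}\frac{|y_i|}{Y\theta_i}\le\frac1{\kappa Y}$$
probes in expectation. This proves (i).

Given $I=i$, the ratio $|y_i|/|\hat y_t|=\theta_i\sum_lG_l/t$ has mean 1 and variance at most $1/t$. Its distance from 1 bounds the second term of $\rho$. The first term is the $\ell_1$ error of an empirical distribution on $g$ points, whose second moment is at most $g/t$. This proves (ii).

For (iii), $\mathbb E[1/|\hat y_t|]=\mathbb E[1/|y_I|]\le s$, so Markov's inequality bounds the lower tail. If $|\hat y_t|>R$, then at least half of the $G_l$ are at most $4g/(\theta_iR)$. Each has this property with probability at most $4g/R$. Markov's inequality bounds the upper tail by $8g/R$. □

**Proof of Lem. 3.** Write $H=H(\delta,M)$. We describe each part by a code. There are $\binom{M+B}{M}$ nondecreasing sequences of length $M$ in a set of $B+1$ numbers, and
$$\ln\tbinom{M+B}{M}\le M\ln(1+B/M)+B\ln(1+M/B).$$
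The right side is at most $2\sqrt{MB}$, and also at most $B+B\ln(1+M/B)$. So a bounded nondecreasing sequence, rounded down to multiples of $\delta$, takes $O(H)$ bits.

*Step 1: one variable.* Let $\chi$ be convex and 1-Lipschitz on $\mathbb R_+$, with $\chi(0)=0$. We show that $O(H)$ bits determine $\chi$ within $O(\delta R_m)$ on every $[0,R_m]$.

Record the rounded values of two nondecreasing sequences: $\chi(R_m)/R_m$, and the left derivatives $\sigma_m$ at $R_m$. Put $R_0=0$, $\sigma_0=-1$ and $\nu_m=\lfloor\sigma_m/\delta\rfloor-\lfloor\sigma_{m-1}/\delta\rfloor$. Then $\sum_m\nu_m\le3/\delta$.

On $[R_{m-1},R_m]$, the chord of $\chi$ is now known within $\delta R_m$. The difference between $\chi$ and this chord is convex, vanishes at the endpoints, and is $(\nu_m+1)\delta$-Lipschitz. If $\nu_m=0$, its size is at most $\delta R_m$.

Otherwise we use the classical fact that bounded convex 1-Lipschitz functions on $[0,1]$ have sup-norm entropy $O(\tau^{-1/2})$ at accuracy $\tau$ [6, 10]. It determines the difference within $\delta R_m$ using $O(\sqrt{\nu_m})$ bits. Finally, $\sum_m\sqrt{\nu_m}\le\min\{\sqrt{3M/\delta},3/\delta\}\lesssim H$.

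*Step 2: $g-1$ variables.* Let $\chi$ be convex and 1-Lipschitz on $\mathbb R_+^{g-1}$, with $\chi(0)=0$. We show that $O(\delta^{-(g-2)/2}H)$ bits determine it within $O(\delta R_m)$ on every $[0,R_m]^{g-1}$.

Let $U$ be the probability simplex in $\mathbb R^{g-1}$, and let $\Xi=[-3,3]^{g-2}\times\{0\}$. For $\xi\in\Xi$, define
$$\Gamma_\xi(r)=\min_{u\in U}\Big[\chi(ru)+\tfrac r2\|u\|_2^2-r\,\xi\cdot u\Big].$$
This function of $r$ is 5-Lipschitz and vanishes at 0. It is convex, because it minimizes the jointly convex function $\chi(v)+\|v\|_2^2/(2r)-\xi\cdot v$ subject to $v\ge0$ and $\sum v_j=r$. Encode $\Gamma_\xi/5$ by Step 1, with scales $gR_m$, for each $\xi$ in a grid of $\Xi$ with mesh at most $\sqrt\delta$. This takes the stated number of bits.

For fixed $r>0$, the function $\xi\mapsto-\Gamma_\xi(r)/r$ is the conjugate of the 1-strongly convex function $F(u)=\chi(ru)/r+\frac12\|u\|_2^2$ on $U$. Its gradient is therefore 1-Lipschitz in the Euclidean norm. Multilinear interpolation from the grid determines $\Gamma_\xi(r)$ within $O(\delta R_m)$ for all $\xi\in\Xi$ and $r\le gR_m$.

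At each $u\in U$, $F$ has a subgradient $a+u$ with $a\in[-1,1]^{g-1}$. Subtracting its last coordinate from every coordinate gives a subgradient relative to $U$ that lies in $\Xi$. Hence
$$\chi(ru)+\tfrac r2\|u\|_2^2=\max_{\xi\in\Xi}\big[r\,\xi\cdot u+\Gamma_\xi(r)\big],$$
which determines $\chi$ to the required accuracy.

*Step 3: increments.* Normalize $\varphi(0)=0$, and write $z=(t,v)$ with $t$ the first coordinate. For $a\in A=\gamma\mathbb Z\cap[-1,1]$, define
$$\psi_a(v)=\min_{0\le t\le R_M}[\varphi(t,v)-at],\qquad\tilde\varphi(t,v)=\max_{a\in A}[at+\psi_a(v)].$$
Each $\psi_a$ is convex and 1-Lipschitz, and $\psi_a(0)\le0$.

We claim that $\varphi-\tilde\varphi$ is $\gamma$-Lipschitz in $t\in[0,R_M]$. Fix $v$ and an interior $t$ where both functions are differentiable in $t$. As a function of real $a$, the expression $at+\psi_a(v)$ is concave and is maximized at $a=\partial_t\varphi$. Some maximizer in $A$ is thus within $\gamma$ of $\partial_t\varphi$. That maximizer equals $\partial_t\tilde\varphi$, which proves the claim.

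It remains to encode $\tilde\varphi$. Encode each $\psi_a-\psi_a(0)$ by Step 2. On $[0,R_m]^g$, the term $a=-1$ gives $\tilde\varphi(t,v)\ge\varphi(0,v)-t\ge-gR_m$. Raising $\psi_a(0)$ to $\max\{\psi_a(0),-2gR_m\}$ therefore leaves $\tilde\varphi$ unchanged on this cube. The sequence $\max\{\psi_a(0)/R_m,-2g\}$ is bounded and nondecreasing, so its rounding takes $O(H)$ bits.

In total, $O(\gamma^{-1}\delta^{-(g-2)/2}H)$ bits determine $\tilde\varphi$ within $O(\delta R_m)$ on every cube. Together with the claim, this proves the lemma for increments in the first coordinate. Concatenate the codes for all $g$ coordinates, and move from $z$ to $z'$ one coordinate at a time. □

**Proof of Lem. 4.** By Lem. 2(i), the expected cost is $O(\eta^{-1}\sum_\ell N_\ell4^\ell)=O(K^+/(\eta\epsilon^2))$.

*Bias.* The levels telescope, so $\mathbb E\hat S_\varphi=g\,\mathbb E\varphi^\circ(\hat y_{4^L})$. By Lem. 2(ii), this is within $O(\epsilon)$ of $g\,\mathbb E\varphi^\circ(y_I)=gS_\varphi(y)/\|y\|_1$. The latter is within $2g\epsilon$ of $S_\varphi(x)$. Both bounds are uniform in $\varphi\in\mathcal L$.

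By symmetrization, it remains to bound the Rademacher averages of the differences $\varphi^\circ(z)-\varphi^\circ(z')$. At level $\ell$, Lem. 2(ii) gives $\mathbb E\rho(z,z')^2\lesssim4^{-\ell}$.

*Hinges.* Pool all levels, giving each pair at level $\ell$ the weight $1/N_\ell$. Whether a weighted difference exceeds a threshold is a Boolean combination of $O(1)$ linear inequalities in the three parameters $(a,\theta)$. So the class has bounded VC-subgraph dimension. For such a class, the expected supremum of a Rademacher sum is at most a constant times the Euclidean norm of the envelope [20, Thm. 2.6.7 and Cor. 2.2.8]. The envelope is $2\rho/N_\ell$. The expected error is therefore $O\big((\sum_\ell4^{-\ell}/N_\ell)^{1/2}\big)=O(\epsilon)$.

*Covers for the other families.* Fix a level and put $J=L-\ell$, $h=2^{-\ell}=2^J\epsilon$ and $N=N_\ell$. Round the norms of its nonzero points up to powers of two, and call the distinct results $R_1<\dots<R_M$. Then $M\le2N$. By Lem. 2(iii), the expected number of these norms outside $[1/(sN),N]$ is $O(1)$. Thus $\mathbb EM\lesssim\log(2sN)\lesssim\Lambda$.

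Given $\gamma$ and $\delta$, we partition $\mathcal F$ into at most $e^E$ parts so that the difference $f$ of two functions in one part satisfies
$$|f^\circ(z)-f^\circ(z')|\lesssim\gamma\rho(z,z')+\delta\quad\text{for every sampled pair.}\tag2$$

- For $\mathcal L$, the entropy on $[0,R_m]^g$ at accuracy $\delta R_m$ is $O(\delta^{-g})$ [15]. So $E\lesssim M\delta^{-g}$.
- For $\mathcal C$, use Lem. 3. Comparing a sampled point with 0 at its own scale gives $|f^\circ|\lesssim\gamma+\delta$ there. Comparing $z$ with $z'$ at the larger of their scales, and using (1), gives (2). So $E\lesssim\gamma^{-1}\delta^{-(g-2)/2}H(\delta,M)$.
- For $\mathcal M$, we have $\varphi^\circ(z)=\varphi(z/|z|)$. Eliminating the last coordinate on the simplex gives a maximum of affine functions on $\mathbb R^{g-1}$ that is 2-Lipschitz. Apply Lem. 3 to half of it, in dimension $g-1\ge2$, with the single scale 1. Also record $\varphi(e_g)$ within $\delta$, which handles level 0. So $E\lesssim\gamma^{-1}\delta^{-(g-2)/2}$.

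For $\delta\le h$, all these bounds have the form
$$\mathbb EE\lesssim(J+1)\,K^+\gamma^{-1}(\epsilon/\delta)^b,\qquad\tfrac12\le b\le g.\tag3$$
Here $b=g$ for $\mathcal L$ and $b=(g-2)/2$ for $\mathcal M$. For $\mathcal C$, the first term in $K^+$ uses $b=(g-1)/2$ and $\mathbb E\sqrt M\lesssim\sqrt\Lambda$. The second uses $b=g/2$ and $\log(2+2N\delta)\lesssim(J+1)\lambda$. When $g=2$, this last inequality holds because $N\delta\lesssim2^{3J}$.

*Chaining.* Take $\delta=\gamma h$ for $\gamma=1,\frac12,\dots,\gamma_0$, where $\gamma_0$ is the largest power of two with $\gamma_0h\le\epsilon/(J+1)^2$. There are $O(J+1)$ such values. Let $V$ be $h$ plus the root mean square of $\rho$ over the sample, so that $\mathbb EV^2\lesssim h^2$.

In the empirical $L_2$ norm, the class of differences has radius $O(V)$. By (2), the parts have diameter $O(\gamma V)$. Dudley's chaining bound [20] shows that the conditional Rademacher average is
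$$O\Big(\gamma_0V+\sum_\gamma\gamma V\sqrt{E/N}\Big).$$
By Cauchy–Schwarz, its expectation is $O\big(\epsilon/(J+1)^2+\sum_\gamma\delta\sqrt{\mathbb EE/N}\big)$. Since $\frac1{2(J+1)^2}\le\delta/\epsilon\le2^J$, (3) gives
$$\frac{\delta^2\,\mathbb EE}{N}\lesssim(J+1)\,\epsilon^2(\delta/\epsilon)^{1-b}2^{-3J/4}\lesssim\epsilon^2(J+1)^{2g+1}2^{-J/4}.$$
The errors of the levels therefore sum to $O(\epsilon)$. □

**Proof of Lem. 5.** By the Gilbert–Varshamov bound, there are a constant $\beta>0$ and a linear code $\mathcal B\subset\{0,1\}^K$ with $|\mathcal B|\le e^{K/400}$ and dual distance greater than $\beta K$. The bits of a uniform codeword are thus unbiased and $\lfloor\beta K\rfloor$-wise independent. A hidden string $b$ will be uniform either on $\mathcal B$ or on $\{0,1\}^K$.

*The table and predicates.* Give site $m$ exactly $n_m=\lceil R/r_m\rceil$ values, each held by $\lceil Wr_m\rceil$ records, where $W$ is sufficiently large. Put $\omega_m=n_mr_m/R\in[1,2]$. Independently, each record of site $m$ satisfies only $P_j$ with probability $4\eta(z_m^{b_m})_j/r_m$, for each $j$, and otherwise satisfies no predicate.

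Add one more value, treated in the same way, with $r_*=KR$ and the fixed point $z_*=C_1KRe_g$. The table does not depend on $b$. It has at most $(3+o(1))WKR$ records, so all selectivities exceed $\eta$ with probability tending to 1 as $W\to\infty$.

*The metric.* Let $A=z_*+\frac12\sum_mn_m(z_m^0+z_m^1)$. Every coordinate of $A$ is $\asymp KR$. Choose the constant $C_1$ so that $A$ lies in the cone of the hypothesis. Write $Az$ for the coordinatewise product. For $c\in\mathcal B$, put
$$\varphi_c(z)=\frac{\max\{0,\max_{m:c_m=1}f_m(Az)\}}{C_2KR},\qquad D(x)=\max_{c\in\mathcal B}\Big[S_{\varphi_c}(x)-\frac{\epsilon}{8C_2K}\sum_m\omega_mc_m\Big].$$
For a large constant $C_2$, $D$ is 1-Lipschitz on all of $(\mathbb R_+^g)^s$. It is label-invariant, and it is nonnegative because $0\in\mathcal B$. If $\mathbf p_1=\dots=\mathbf p_g$, every $Ax_i$ lies in the cone, so $D=0$.

Affine $f_m$ make $D$ convex. Linear $f_m$ make each $\varphi_c$ subadditive and positively homogeneous, which makes $D$ monotone.

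*The gap.* Let $x^b$ assign the point $z_m^{b_m}/A$ to each value of site $m$, and $z_*/A$ to the extra value. Then
$$D(x^b)=\frac{\epsilon\,\Phi(b)}{4C_2K},\qquad\Phi(b)=\max_{c\in\mathcal B}\sum_m\omega_mc_m\big(b_m-\tfrac12\big).$$
As $W\to\infty$, the true profile converges in probability to $x^b$ with its last coordinate renormalized. By pairwise independence, the normalizing factor is $1+O(\epsilon/\sqrt K)$ with probability $0.99$.

If $b$ is a uniform codeword, choosing $c=b$ gives $\Phi(b)\ge K/5$ with probability $1-O(1/K)$. If $b$ is a uniform string, Hoeffding's inequality gives $\mathbb P(\Phi(b)>K/10)\le|\mathcal B|e^{-K/200}\le e^{-K/400}$. So an estimator with error a small constant times $\epsilon$ distinguishes the two cases with advantage at least $1/5$.

*Indistinguishability.* We may assume that no record is probed twice. Given $b$, the answers at site $m$ form an i.i.d. stream. Its two possible laws have Kullback–Leibler divergence $O(\eta\epsilon^2)$ per answer. Let $T=\lfloor c'/(\eta\epsilon^2)\rfloor$ for a small constant $c'$. By Pinsker's inequality, the two laws of the first $T$ answers are within $\beta/200$ in total variation.

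We can therefore generate these $T$ answers without reading $b_m$, except on an event that is independent of $b$ and has probability at most $\beta/200$. With probability $0.99$, at most $\beta K/2$ sites are exceptional.

Now simulate an algorithm that makes at most $\beta K(T+1)/4$ probes. Read $b_m$ only if site $m$ is exceptional or receives more than $T$ probes. Outside an event of probability $0.01$, independent of $b$, the simulation reads at most $3\beta K/4$ bits. So few bits have the same law in both cases, even when chosen adaptively. The advantage is thus at most $0.01$, a contradiction. □

**Proof of Thm. 1.** *(a)* For the class of all metrics, use uniform sampling. An empirical distribution on $m$ samples has expected $\ell_1$ error at most $\sqrt{s/m}$.

For the other classes, $x$ is feasible in Line 4 of Algo. 1, so $\zeta\le2\sup_\varphi|\hat S_\varphi-S_\varphi(x)|$. Apply Lem. 4, Markov's inequality and Lem. 1. With probability $0.97$, all metrics in the class are accurate within $O(\epsilon)$ and at most $Q'=O(Q(\epsilon))$ probes are made. Abort beyond $Q'$ probes, and rescale $\epsilon$ by a constant.

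*(b)* Uniform samples can be drawn in advance. To replace a seed with $t$ steps, store *blocks*. A block consists of a value $I$ drawn with probability $w_I$, the number $w_I$, and $B$ uniform records from the list of $I$. The length $B$ is independent, with $\mathbb P(B\ge u)=t/(u-1)$ for $u\ge t+1$.

At query time, accept the block if it contains at least $t+1$ marked records. Let $u$ be the position of the $(t+1)$-th. The probability of accepting with given $I=i$ and $u$ is
$$w_i\binom{u-1}{t}\theta_i^{t+1}(1-\theta_i)^{u-1-t}\frac t{u-1}=\kappa|y_i|\binom{u-2}{t-1}\theta_i^t(1-\theta_i)^{u-1-t}.$$
So a block is accepted with probability $\kappa\|y\|_1\asymp\eta$. Given acceptance, $(I,u-1)$ has exactly the law of $(I,G_1+\dots+G_t)$ in Sec. 3.2. Given their sum, the $G_l$ form a uniform composition, which we can generate without probes. Together with the first $t$ marks, this simulates the seed and its steps exactly.

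For a large constant $C$, store $\lceil CN_\ell/\eta\rceil$ blocks at level $\ell$. Since $N_\ell\ge2^{L-\ell}$, Chernoff's bound gives $N_\ell$ accepted blocks at every level with probability $0.99$.

Cut every block to at most $Q'+1$ records. This affects the simulation only if the simulated run exceeds $Q'$ probes. A block now has expected length $O(t\log Q')$, so the expected total size is $O(Q\log Q)$. Markov's inequality turns this into a fixed size, leaving success probability above $2/3$.

*(c)* We apply Lem. 5. Replacing $\epsilon$ by a constant multiple at the end gives the stated accuracy.

*Label-invariant metrics.* Let $R=s^{1/4}$. Take the sites $z_m^1=r_mu_m$, where $r_m\le R$ ranges over the powers of 4 and $u_m$ over an $\epsilon$-grid of $[1,2]^g$. Let $f_m(z)=\epsilon r_m/4-|z-z_m^1|$. Then $K\asymp\epsilon^{-g}\log s$, and the number of values used is $O(KR)=O(s^{3/4}\log s)$.

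*Convex metrics.* Let $B=\min\{\frac14\ln s,1/\epsilon\}$, $R=e^B$ and $a=\sqrt{\epsilon B}\le1$. Write points as $(r,v,w)$ with $v\in\mathbb R^{g-2}$. Consider the convex function
$$F(r,v)=r+\frac{r\ln r}{B}+\frac{\|v\|_2^2}{r}.$$
Take the sites $z_m^1=(r_m,r_mu_m,F(r_m,r_mu_m))$. Here $r_m\le R$ ranges over $1,e^a,e^{2a},\dots$, and $u_m$ over a $\sqrt\epsilon$-grid of $[1,2]^{g-2}$. Then $K\asymp\sqrt B\,\epsilon^{-(g-1)/2}$, and $O(KR)=O(\sqrt s)$ values are used.

The tangent plane $T_m$ to $F$ at site $m$ has bounded slopes and intercept $-r_m/B\le-\epsilon r_m$. It satisfies
$$(F-T_m)(r,ru)=\frac{r\ln(r/r_m)-r+r_m}{B}+r\|u-u_m\|_2^2 .$$
At any other site, this is at least $\epsilon r_m/4$. If $r=r_m$, the second term is at least $\epsilon r_m$. Otherwise $|\ln(r/r_m)|\ge a$, and the first term is at least $\frac{r_m}B\int_0^ate^{-t}dt\ge\frac{r_ma^2}{4B}$. So the affine functions $f_m=T_m(r,v)+\epsilon r_m/4-w$ meet the hypotheses of Lem. 5.

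*Monotone metrics with $g\ge3$.* Use the same construction without the term $r\ln r/B$, and with all $r_m=1$. The tangent planes now pass through 0, so $f_m=T_m(r,v)+\epsilon r/4-w$ is linear. Here $K\asymp\epsilon^{-(g-2)/2}$.

*All metrics.* Repeat the proof of Lem. 5 with $K=s-1$, $R=r_m=1$ and $z_m^1=(1,\dots,1)$, but let $\varphi_c$ depend on the value. At value $m$ use $c_m\,(f(Az))_+/(C_2K)$, where $f(r,v,w)=(1+\epsilon/4)r-w$. At the extra value use 0. The formula for $D(x^b)$ is unchanged, and so is the rest of the lower-bound argument.

*The last two rows with $g=2$.* Use $D_{EM}$ and two values with long lists of equal length. Let each record satisfy only $P_1$ with probability $2\eta$, and only $P_2$ with probability $2\eta$. Alternatively, multiply the probability of $P_1$ on the first list by $1+20\epsilon$. The scores differ by more than $2\epsilon$ with high probability, while each probe contributes divergence $O(\eta\epsilon^2)$. Pinsker's inequality gives the bound. □

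**Proof of Thm. 2.** With probability at least $1-p_f$, all estimates have their stated accuracy. While the true top $k$ remain candidates, the $i$-th largest estimate in round $r$ is within $2^{-r}$ of $D(\alpha_i^*)$ for each $i\le k$. By induction they are never discarded, and the last round satisfies Def. 2.

An attribute $\alpha$ is discarded once $4\cdot2^{-r}<D(\alpha_k^*)-D(\alpha)$. Since $4Q(\epsilon)\le Q(\epsilon/2)\lesssim Q(\epsilon)$, its rounds cost $O(Q(\epsilon_\alpha)\log(2dL/p_f))$ in total. □

**Proof of Thm. 3.** Let $q=\lfloor cd/(\eta\epsilon^2)\rfloor$ for a small constant $c$. Draw a table of $n=s^2$ records with independent uniform cells. In a sequence of distinct records, call a cell a *repeat* if its value occurs earlier in the same column. Since $dq\le s^{1/3}$, the probability that some sequence of $q$ records has at least $5q$ repeats is at most
$$n^q\binom{qd}{5q}(q/s)^{5q}\le\big(s^2(dq/s)^5\big)^q\le s^{-4/3}.$$

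Choose a uniform attribute $\alpha$ and independent uniform signs $\sigma_i$ for its values. Independently, a record with value $i$ on $\alpha$ satisfies only $P_1$ with probability $2\eta(1+4\epsilon\sigma_i)$, and only $P_2$ with probability $2\eta(1-4\epsilon\sigma_i)$. Otherwise it satisfies neither.

With probability $0.99$, both selectivities exceed $\eta$, $D_{EM}(\alpha)>3.5\epsilon$, and all other scores are below $0.5\epsilon$. Indeed, each score has expected deviation $O((\eta s)^{-1/2})$ from $4\epsilon$ or $0$, respectively, so Markov's inequality and a union bound apply. On this event, Def. 2 forces the answer $\alpha$.

Fix a table with few repeats and any algorithm for it that probes $q$ distinct records. Let $\mathbb P_\alpha$ be the law of its transcript, and let $\mathbb P_0$ be the law when all signs are replaced by 0. A probe has the same conditional law under both unless its $\alpha$-cell is a repeat. In that case it contributes divergence $O(\eta\epsilon^2)$. The chain rule gives
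$$\sum_\alpha\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)\lesssim\eta\epsilon^2q\le cd.$$
By Pinsker's and Jensen's inequalities, the algorithm returns $\alpha$ with probability at most $1/d+O(\sqrt c)<0.6$. Averaging over tables shows that some table admits no $q$-probe algorithm with success probability $2/3$. □

## 6 RELATED WORK

Stratified samples and indexes are standard in approximate query processing [2, 9], where they mainly serve linear aggregates. Knowing the records but paying for their labels is also the setting of active tolerant testing [5].

Stronger oracles are known to reduce the dependence on support size. Samples together with exact probabilities suffice to estimate bounded symmetric $f$-divergences [12]. Under conditional sampling [7, 8], Narayanan [17] estimates the distance to uniformity with $\tilde O(\epsilon^{-2})$ queries, also by trading the number of values examined against precision. Adar, Fischer and Levi [1] learn one distribution up to relabeling with $\tilde O(\epsilon^{-7})\log s\log\log s$ conditional samples, and prove a lower bound of $\Omega(\log s/\epsilon)$. These oracles differ from ours, so the bounds are not directly comparable. Linear codes are a standard source of testing lower bounds [4], and encoding them in histograms, as in Lem. 5, appears in [1].

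Seeds and steps resemble experiments on a population of coins. Lee and Valiant [16] and the recent paper [24] study adaptive estimation of single functionals of such a population. The paper [23] gives matching bounds for recovering a distribution of means under a measurement budget. It is the closest fixed-scale counterpart of our label-invariant row. We know of no earlier matching bounds for the convex row, or for the monotone row with $g\ge3$.

Several of our tools are classical. The telescoping estimator is multilevel Monte Carlo [11, 14]. Steps, and the identity used for stored blocks, come from inverse binomial sampling [13]. Lem. 1 is a quantitative form of majorization and of the Blackwell–Le Cam comparison of experiments [18]. Step 2 of Lem. 3 adapts the idea of smoothing a convex object before discretizing it [6, 10].

## 7 CONCLUSION

For Lipschitz metric functions and black-box predicates, preprocessing changes which metrics are affordable. Norm metrics, monotone metrics and convex label-invariant metrics all have probe bounds independent of the support size, and one run serves a whole class. For small $\epsilon,\eta$ and $s\ge\epsilon^{-2g}$, the per-attribute bounds are optimal apart from the logarithmic factors stated after Tab. 1. Removing those factors, computing the surrogate profile efficiently, and evaluating the stored sample experimentally remain open.
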